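\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,natbib,hyperref}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\En}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cpr}{c^{\mathrm{pr}}}
\newcommand{\cfix}{c^{\mathrm{fix}}}
\DeclareMathOperator{\cp}{cap}
\DeclareMathOperator{\Alt}{Alt}

\title{Optimal Pure Exploration with Vector Rewards\\ at Non-Vanishing Error Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study pure exploration in a bandit with $K$ arms, each of which returns a Gaussian vector in $\R^d$. The basic quantity is the least expected stopping time $T(v,\delta)$ that a $\delta$-PAC policy can have on an instance $v$. The classical max-min formula gives its growth rate as $\delta\downarrow0$, but at fixed $\delta$ it can be too small by an arbitrarily large factor when $d$ is large. For \emph{every} pure exploration problem with a unique and locally constant answer, we give a max-min formula that determines $T(v,\delta)$ at constant $\delta$ within a factor $O(\log^3K)$, whatever the dimension. It shows that testing randomly chosen arms one at a time is nearly as good as any adaptive and joint use of the arms. A second formula is exact up to universal constants when $\delta\le e^{-K}$. For identifying the best arm of each of $M$ arbitrarily correlated objectives, we determine $T(v,\delta)$ up to universal constants for all $K$, $M$ and $\delta\le1/10$. The policies behind these upper bounds are designed for $v$ and are correct on all instances. For multi-objective best arm identification we also give one policy that is within a factor $O(\sqrt{\log M}+\log K)$ of $T(v,\delta)$ on all instances with bounded gaps, apart from an iterated logarithm, and we show that neither term can be removed.
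\end{abstract}

\section{Introduction}

In a multi-armed bandit, a learner repeatedly chooses one of $K$ arms and observes a noisy reward. In a multi-objective bandit \citep{drugan} the reward is a vector. In fixed-confidence pure exploration, the learner must answer a question about the unknown instance $v$ with error probability at most $\delta$, using few pulls. \citet{source} studied the question of which arm is best for each of $M$ independent objectives. They proved that the least achievable expected stopping time $T(v,\delta)$ is asymptotic to $c^*(v)\log(1/\delta)$ as $\delta\downarrow0$, where $c^*(v)$ is given by a max-min problem, and they proposed non-asymptotic guarantees as the next step. This paper is about $T(v,\delta)$ itself, for their problem and for general problems with vector rewards.

\textbf{Motivation \ } Experiments are run at error levels such as $\delta=0.05$, and they often record very many correlated metrics. The constant $c^*(v)$ does not depend on the correlations, and it does not change when objectives with the same means are added. At fixed $\delta$ both matter. With two arms and gaps of order one we always have $c^*(v)\asymp1$, yet $T(v,\delta)$ can be of order $1$, $\sqrt{\log M}$ or $\log M$ (Section~\ref{sec:examples}). The reason is that a change of measure confronts the learner with one alternative at a time, whereas the learner must rule out all alternatives at once.

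The standard remedy is to mix over alternatives, but in a bandit this meets a further difficulty. In high dimension, the samples of an arm can look exactly as they would under $v$ and still carry much information about which alternative is in force. A policy may combine such information across arms, or use it to decide where to look next. Our main theorem shows that at constant $\delta$ all such strategies together save at most a polylogarithmic factor in $K$.

\subsection{Overview of Existing Works}

The asymptotic theory goes back to \citet{chernoff} and, for best arm identification (BAI), to \citet{gk}. For vector rewards it is developed by \citet{prabhu}, \citet{source} and \citet{xue}. \citet{dkm} give finite-$\delta$ upper bounds for general problems with scalar rewards, and \citet{sjr} show that the asymptotic formula can be misleading at moderate $\delta$.

For scalar BAI, \citet{akl} and \citet{yao} recently proved the gap-entropy conjecture. It determines, up to constants, the best cost of a policy that is designed for one instance up to relabelling and is correct on all instances. For general problems with scalar Gaussian arms, the closest work is that of \citet{cglqw}. They give a policy of cost $O(c^*(v)(\log(1/\delta)+K^3+K\log(1/\Delta)))$, where $\Delta$ is the distance to the nearest alternative. They also show that a single policy may have to lose a factor $K$ against $T(v,\delta)$, and they use random subsampling of arms to come within polylogarithmic factors of $c^*(v)$ on particular instances. \citet{katz} replace union bounds by Gaussian widths in linear and combinatorial bandits. To our knowledge, no earlier work determines $T(v,\delta)$ for general problems within a factor that is free of the dimension.

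For a fixed sample, mixing over alternatives and bounding a second moment is Ingster's method \citep{ingster,addario}. \citet{apv} give conditions under which a bound of this type is optimal. The preprint \citet{blocks} compares testing error with the least second moment for general sets of Gaussian shifts, using a reverse H\"older inequality. Our Lemma~\ref{lem:static} is a fixed-sample comparison of this kind. We prove it in the form we need and claim no novelty for it. Our contribution concerns the adaptive choice of arms. Lower bounds for adaptive sensing of scalar coordinates, such as those of \citet{castro}, rest on the Kullback--Leibler divergence to single alternatives and so do not see the dimension of an arm. Finally, our main formula is modelled on the fractional covering program that describes randomised certificate complexity for noiseless queries \citep{aaronson,tal}.

\subsection{Our Contributions}

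Our main result applies to every problem in the setup of Section~\ref{sec:setup}. We define a max-min constant $\cpr(v)$ from tests of single arms, which we call \emph{probes}, and prove that
\[
\frac{\cpr(v)}{C\log^3(2K)}\le T(v,\delta)\le100\,\cpr(v)\log(1/\delta)
\]
for a universal constant $C$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}). A second formula determines $T(v,\delta)$ within a factor $O(1+K/\log(1/\delta))$. We also show that $c^*(v)\log(1/\delta)$ is never off by more than a factor $O(\sqrt d\log K)$, apart from a rounding term (Corollary~\ref{cor:lowdim}).

For multi-objective BAI with arbitrary known correlations, we determine $T(v,\delta)$ up to universal constants at every $\delta\le1/10$. We then bound the price of not knowing $v$, from above and from below (Theorem~\ref{thm:single} and Proposition~\ref{prop:price}).

For general problems our formulas are tight within polylogarithmic factors only when $\log(1/\delta)$ is at most polylogarithmic in $K$ or at least $K/\mathrm{polylog}\,K$. We do not settle the range in between.

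\section{Preliminaries and Problem Setup}
\label{sec:setup}

Write $[n]=\{1,\dots,n\}$, and $|\cdot|$ for the Euclidean norm. The letter $C$ denotes universal constants, and $\asymp$ denotes equality up to such constants. Throughout, $\delta\in(0,1/10]$.

An instance is a tuple $v=(\mu_1,\dots,\mu_K)$ in a known set $\mathcal P\subseteq(\R^d)^K$. A pull of arm $i$ returns an independent sample of $\mathcal N(\mu_i,I_d)$. A known map $I^*$ from $\mathcal P$ to a finite set gives the correct answer. We assume that for each $v\in\mathcal P$ the set $\Alt(v)=\{v'\in\mathcal P:I^*(v')\ne I^*(v)\}$ is nonempty and at positive distance from $v$. No convexity or symmetry is assumed.

A policy consists of an arm selection rule, a stopping time $\tau$ and a recommendation $\widehat I$, and it may use an independent random seed. Let $N_{i,\tau}$ be its number of pulls of arm $i$. It is \emph{$\delta$-PAC} if $\PP_v(\tau<\infty)=1$ and $\PP_v(\widehat I\ne I^*(v))\le\delta$ for all $v\in\mathcal P$. With $\Pi(\delta)$ the class of these policies, our object of study is
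\[
T(v,\delta)\coloneqq\inf_{\pi\in\Pi(\delta)}\E_v^\pi[\tau].
\]
This is the largest lower bound on $\E_v[\tau]$ that holds for all $\delta$-PAC policies.

Let $\Theta(v)$ be the closure of $\{v'-v:v'\in\Alt(v)\}$, with elements $\theta=(\theta_1,\dots,\theta_K)$. The probability of $\{\tau\le t,\ \widehat I=I^*(v)\}$ is continuous in the means for each $t$. Hence every $\delta$-PAC policy satisfies
\begin{equation}
\PP_{v+\theta}\big(\tau<\infty,\ \widehat I=I^*(v)\big)\le\delta\qquad\text{for all }\theta\in\Theta(v).
\label{eq:sound}
\end{equation}
The classical lower bound \citep{gk,source} is $T(v,\delta)\ge c^*(v)\log\frac1{4\delta}$, where
\begin{equation}
c^*(v)^{-1}=\sup_\omega\ \inf_{\theta\in\Theta(v)}\ \sum_{i=1}^K\omega_i\frac{|\theta_i|^2}2
\label{eq:cstar}
\end{equation}
and $\omega$ ranges over probability distributions on $[K]$.

\textbf{Multi-objective BAI \ } Here $K\ge2$, and known unit vectors $a_{i,m}\in\R^d$ are given for $i\in[K]$ and $m\in[M]$. A sample $X$ of arm $i$ has reward $\ip{a_{i,m}}X$ for objective $m$, with mean $\mu_{i,m}=\ip{a_{i,m}}{\mu_i}$. The set $\mathcal P$ consists of all instances in which every objective has a unique best arm, and $I^*(v)$ lists these arms. Taking $d=M$ and $a_{i,m}=e_m$ gives the model of \citet{source}. Taking the rows of $\Sigma_i^{1/2}$ gives arm $i$ the correlation matrix $\Sigma_i$. The gaps are
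\[
\Delta_{i,m}=\Big|\mu_{i,m}-\max_{j\ne i}\mu_{j,m}\Big|,\qquad\Delta_i=\min_m\Delta_{i,m},\qquad\Delta_{\min}=\min_i\Delta_i .
\]

\textbf{Capacity \ } For a finitely supported nonnegative measure $\rho$ on a Euclidean space, and a subset $U$ of that space, put
\[
\En(\rho)=\sum_{x,x'}\rho(x)\rho(x')e^{\ip x{x'}},\qquad\cp(U)=\sup_\rho\frac1{\En(\rho)} .
\]
The supremum is over finitely supported probability measures on $U$, and $\cp(\emptyset)=0$. For $n\ge0$ let $\cp_n(U)=\cp(\sqrt n\,U)$. An \emph{allocation} is a vector $N$ of $K$ nonnegative integers. For $U\subseteq(\R^d)^K$, let $\cp_N(U)$ be the capacity of $\{(\sqrt{N_i}\,\theta_i)_{i\in[K]}:\theta\in U\}$. The energy $\En(\rho)$ is the second moment of a mixture likelihood ratio. Small capacity means that all shifts in $U$ can be ruled out together.

\section{Lower Bound}
\label{sec:lower}

A \emph{probe} is a triple $p=(i_p,n_p,U_p)$ consisting of an arm, a positive integer and a set $U_p\subseteq\R^d$ with $\cp_{n_p}(U_p)\le1/10$. It \emph{covers} $\theta$ if $\theta_{i_p}\in U_p$. Define
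\begin{equation}
\cpr(v)^{-1}\coloneqq\sup_\omega\ \inf_{\theta\in\Theta(v)}\ \sum_p\omega_p\frac{\one\{p\text{ covers }\theta\}}{n_p},
\label{eq:cpr}
\end{equation}
where $\omega$ ranges over finitely supported probability distributions on probes. This has the form of \eqref{eq:cstar}, with the rate $|\theta_i|^2/2$ replaced by the rate at which a whole set containing $\theta_i$ can be ruled out.

Equivalently, call finitely many weights $y_p\ge0$ a \emph{fractional cover} if $\sum_{p\text{ covers }\theta}y_p\ge1$ for all $\theta\in\Theta(v)$. Then $\cpr(v)$ is the infimum of the cost $\sum_py_pn_p$ over fractional covers. It is at least $1$, and it is finite by Lemma~\ref{lem:cap}(d).

\begin{theorem}
\label{thm:lower}
For every problem, every $v\in\mathcal P$ and every $\delta$-PAC policy,
\[
\E_v[\tau]\ge\frac{\cpr(v)}{C\log^3(2K)} .
\]
\end{theorem}

The proof is outlined in Section~\ref{sec:sketch} and given in Appendix~\ref{app:lower}. When $\delta$ is very small, a single allocation is enough to describe the complexity. Let
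\[
\cfix(v,\delta)\coloneqq\min\Big\{\sum_iN_i:\ \cp_N(\Theta(v))\le\delta\Big\}.
\]

\begin{proposition}
\label{prop:fix}
For every problem, every $v\in\mathcal P$ and every $\delta$-PAC policy,
\[
\E_v[\tau]\ge\frac{\cfix(v,\delta)}{700\,(1+K/\log(1/\delta))} .
\]
\end{proposition}

In multi-objective BAI the arms can be treated separately, and nothing is lost in $K$. Put
\begin{equation}
U_i=\{x\in\R^d:|\ip{a_{i,m}}x|\ge\Delta_{i,m}\text{ for some }m\},\qquad n_i(v,\delta)=\min\{n\in\mathbb N:\cp_n(U_i)\le\delta\}.
\label{eq:ni}
\end{equation}

\begin{proposition}
\label{prop:mo}
In multi-objective BAI, every $\delta$-PAC policy has $\E_v[N_{i,\tau}]\ge n_i(v,\delta)/56$ for all $v\in\mathcal P$ and $i\in[K]$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:props}.

\section{Achievability: Proposed Method}
\label{sec:upper}

We first build policies for a given target instance $v$. Section~\ref{sec:single} gives a policy without a target.

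\subsection{Checks and Arm Selection Rule}

A \emph{check} of level $\alpha\le1/10$ is a pair $(N,U)$ with $\cp_N(U)\le\alpha$. A probe is a check of level $1/10$ whose allocation uses one arm. A check runs in stages $j=1,2,\dots$. Stage $j$ draws $24jN_i$ fresh samples from each arm $i$. It applies a test that accepts with probability at least $1-\alpha^{2j}$ under $v$, and with probability at most $\alpha^{2j}$ under $v+\theta$ for every $\theta\in U$. Such a test exists by Lemma~\ref{lem:static}. The check \emph{passes} at the first stage that accepts. If no stage accepts, it runs forever.

Before any pull, the policy forms a list of checks in one of three ways.
\begin{itemize}
\item[(a)] Given a fractional cover $y$, it takes a Poisson number of copies of each probe $p$, with mean $2y_p\log(1/\delta)$, independently over $p$.
\item[(b)] It takes the single check $(N,\Theta(v))$ of level $\delta$, where $N$ attains $\cfix(v,\delta)$.
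\item[(c)] In multi-objective BAI, it takes for each arm $i$ the check of level $\delta$ with allocation $4n_i(v,\delta)$ on that arm and set $\{\theta:2\theta_i\in U_i\}$.
\end{itemize}
At odd time steps it runs these checks one after another. At even time steps it pulls the arms in round-robin order.

\subsection{Stopping and Recommendation Rules}

If all the checks have passed, the policy stops and recommends $I^*(v)$. In addition, after $n$ complete round-robin cycles, it forms the open ball in $(\R^d)^K$ centred at the empirical means of those cycles, with radius
\[
\big(\sqrt{Kd}+\sqrt{2\log(4n^2/\delta)}\big)/\sqrt n .
\]
If this ball meets $\mathcal P$ and all instances in it have the same answer, the policy stops and recommends that answer.

\subsection{Performance}

\begin{theorem}
\label{thm:upper}
All three policies are $\delta$-PAC. For every problem and every $v\in\mathcal P$,
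\begin{align}
\frac{\cpr(v)}{C\log^3(2K)}\le\ &T(v,\delta)\le100\,\cpr(v)\log(1/\delta),\label{eq:main1}\\
\frac{\cfix(v,\delta)}{700\,(1+K/\log(1/\delta))}\le\ &T(v,\delta)\le50\,\cfix(v,\delta).\label{eq:main2}
\end{align}
In multi-objective BAI,
\begin{equation}
\frac1{56}\sum_{i=1}^Kn_i(v,\delta)\le T(v,\delta)\le200\sum_{i=1}^Kn_i(v,\delta).
\label{eq:main3}
\end{equation}
\end{theorem}

\begin{remark}
Policy (a) chooses its probes before seeing data, and no probe uses samples of two arms. So \eqref{eq:main1} bounds the combined value of adaptive selection and of joint tests by $O(\log^3K)$ at constant $\delta$.
\end{remark}

The theorem also says how far the classical bound can be from the truth.

\begin{corollary}
\label{cor:lowdim}
For every problem and every $v\in\mathcal P$,
\[
T(v,\delta)\le C\big(K+\sqrt d\,\log(2K)\,c^*(v)\big)\log(1/\delta).
\]
\end{corollary}

Both results are proved in Appendix~\ref{app:upper}.

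\subsection{A Policy that Does Not Know the Instance}
\label{sec:single}

Consider multi-objective BAI. For $O\subseteq[M]$ let $w_i(O)=\E\max_{m\in O}|\ip{a_{i,m}}G|$, where $G\sim\mathcal N(0,I_d)$ and $w_i(\emptyset)=0$. The following routine combines successive elimination \citep{evendar} with Gaussian widths \citep{katz}.

The routine keeps a set $S_m$ of surviving arms for each objective, initially $[K]$. At the start of round $r=0,1,\dots$, let $O_{i,r}$ be the set of objectives $m$ for which $S_m$ contains $i$ and at least one other arm. Put $O_{i,-1}=[M]$ and $x_r=\sqrt{2\log(2K(r+1)^2/\delta)}$. Round $r$ has two steps.
\begin{enumerate}
\item Pull each arm $i$ with $O_{i,r}\ne\emptyset$ until it has at least $64\cdot4^r(w_i(O_{i,r-1})+x_r)^2$ samples in total.
\item For each $m$, remove from $S_m$ the arms whose empirical mean for objective $m$ is more than $\frac34\,2^{-r}$ below the largest one in $S_m$.
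\end{enumerate}
The routine stops when every $S_m$ is a singleton, and returns these arms. The policy \textsc{MO-Width} runs independent copies of it, as in \citet{chenli}. Copy $j\ge1$ has error parameter $2^{-j}\delta$ and uses the time steps $t\equiv2^{j-1}\pmod{2^j}$. The first copy to stop gives the recommendation.

\begin{theorem}
\label{thm:single}
\textsc{MO-Width} is $\delta$-PAC. On every instance $v$ whose gaps are at most $1$,
\[
\E_v[\tau]\le C\Big(\sqrt{\log(2M)}+\log K+\log\log\frac4{\Delta_{\min}}\Big)\,T(v,\delta).
\]
\end{theorem}

\begin{proposition}
\label{prop:price}
Let $\delta=1/10$. In each of the following cases there are vectors $a_{i,m}$ such that every $\delta$-PAC policy has $\E_v[\tau]\ge R\,T(v,\delta)/C$ on some instance $v$ with all gaps in $[1/10,1]$:
\begin{itemize}
\item[(a)] $K=2$, $M\ge2$ and $R=\sqrt{\log M}$;
\item[(b)] $M\ge K\ge2$ and $R=\log K$.
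\end{itemize}
\end{proposition}

The proofs are in Appendices~\ref{app:single} and~\ref{app:price}. A union bound over objectives would give $\log M$ in Theorem~\ref{thm:single}. The square root comes from an inequality between Gaussian width and capacity (Lemma~\ref{lem:width}).

\section{Proof Sketch of Theorem~\ref{thm:lower}}
\label{sec:sketch}

We construct a prior on $\Theta(v)$ that no fast policy can distinguish from $\theta=0$. After grouping samples into blocks, the policy makes at most $2K$ decisions. In this section we count samples in blocks.

\subsection{Bounding the Overlap of Two Alternatives}

Linear programming duality gives a prior $\rho$ under which every cheap probe is unlikely to cover $\theta$. For each arm and each dyadic sample size, we remove one probe from $\rho$ so that the rest has bounded energy. Let $D_i(\theta)$ be, roughly, the reciprocal of the first sample size at which $\theta$ is removed on arm $i$. Then $\E_\rho D_i$ is small, and
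\[
\ip{\theta_i}{\theta_i'}\le2\big(D_i(\theta)+D_i(\theta')\big)Z(\theta,\theta')
\]
unless $\theta$ or $\theta'$ is removed at once. The variable $Z$ is the same for all arms, and $\E e^Z$ is polynomial in $K$. Call $\Lambda_t(\theta)=\sum_{s\le t}D_{A_s}(\theta)$ the \emph{exposure} of $\theta$, where $A_s$ is the arm chosen at step $s$. While two alternatives both have exposure at most $\varepsilon$, their total overlap is at most $4\varepsilon Z$, whichever arms were chosen. This controls the moments of the likelihood ratio restricted to such alternatives.

\subsection{Bounding the Exposure}

It remains to show that the exposure stays small when the data come from $\theta$ itself. This is where a policy could exploit what it has learnt about $\theta$. The expected exposure from choosing arm $i$ next equals $\E_\rho D_i$ times a restricted likelihood ratio for the tilted prior proportional to $D_i\rho$. There are only $K$ tilted priors. With $\varepsilon\asymp1/\log^2K$, the overlap bound controls moments of order $\log K$ for each of them, and hence their maximum. So even the best data-dependent choice of arm raises the exposure at most four times as fast as the prior bound allows. The sample sizes cost one factor $\log K$, and $\varepsilon$ costs two.

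\section{Examples}
\label{sec:examples}

\textbf{Identical objectives \ } If $a_{i,m}$ does not depend on $m$, then $U_i$ is a union of two half-spaces, and $n_i\asymp1+\log(1/\delta)/\Delta_i^2$ by Lemma~\ref{lem:cap}.

\textbf{Independent objectives \ } Let $a_{i,m}=e_m$, and order the gaps of arm $i$ as $\Delta_{i,(1)}\le\dots\le\Delta_{i,(M)}$. The usual sparse-detection calculation gives
\[
n_i(v,\delta)\asymp1+\max_{j\in[M]}\frac{\log(j/\delta)}{\Delta_{i,(j)}^2}.
\]
Indeed, Lemma~\ref{lem:cap} gives $\cp_n(U_i)\le2\sum_j\exp(-n\Delta_{i,(j)}^2)$, which is at most $\delta$ when $n\Delta_{i,(j)}^2\ge2\log(j/\delta)$ for all $j$. Conversely, take the uniform measure on the points $\Delta_{i,(j)}e_m$, with $m$ among the $j$ hardest objectives. At sample size $n$ its energy is $1+(\exp(n\Delta_{i,(j)}^2)-1)/j$, and this must reach $1/\delta$.

\textbf{Many objectives in few dimensions \ } Appendix~\ref{app:price} constructs two-armed instances with gaps of order one and $M$ well-separated vectors $a_{i,m}$ in dimension $d\asymp\log M$. There $n_i(v,1/10)\le C\sqrt{\log M}$. Sudakov's minoration and Lemma~\ref{lem:width} give the reverse inequality. So $T(v,1/10)\asymp\sqrt{\log M}$, while $c^*(v)\asymp1$ and the squared Gaussian width is of order $\log M$.

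\textbf{Alternatives that move many arms \ } Suppose that either $v=0$ or at least half of the arms have $|\mu_i|\ge1$, and we must say which. Weight $2/K$ on each probe $(i,\lceil5\sqrt d\rceil,\{|x|\ge1\})$ is a fractional cover, so $T(0,1/10)\le C\sqrt d$. A single allocation must use at least half of the arms. Thus the random choice of arms is essential, and at constant $\delta$ the factor $K$ in \eqref{eq:main2} cannot be removed.

\section{Conclusions and Future Work}

We have described the optimal expected stopping time of pure exploration with Gaussian vector rewards, with no loss in the dimension or the number of objectives. For multi-objective BAI the description is exact up to universal constants. For general problems it loses $O(\log^3K)$ at constant $\delta$ and a universal constant when $\delta\le e^{-K}$. In between, \eqref{eq:main1} and \eqref{eq:main2} together lose at most $O(\sqrt K\log^{3/2}K)$. We do not know whether randomised allocations are optimal within polylogarithmic factors throughout that range, nor the best power of $\log K$ in Theorem~\ref{thm:lower}. Our tests come from a minimax argument, and we make no claim that they can be computed efficiently.

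\appendix

\section{Capacity and Fixed-Sample Tests}
\label{app:cap}

Let $\gamma_x=\mathcal N(x,I)$, and write $\gamma_x(\phi)$ for the integral of $\phi$. Let $L_x(y)=e^{\ip xy-|x|^2/2}$ be the density of $\gamma_x$ with respect to $\gamma_0$, and let $f_\rho=\sum_x\rho(x)L_x$. Since $L_xL_{x'}=e^{\ip x{x'}}L_{x+x'}$, we have $\En(\rho)=\gamma_0(f_\rho^2)$. In particular $\cp(U)\le1$.

\begin{lemma}
\label{lem:cap}
\begin{itemize}
\item[(a)] For real $k\ge1$, $\cp(\sqrt k\,U)\le\cp(U)^k$.
\item[(b)] $\cp(U\cup U')\le\cp(U)+\cp(U')$.
\item[(c)] If $|a|=1$ and $r>0$, then $\cp_n(\{x:\ip ax\ge r\})=e^{-nr^2}$.
\item[(d)] In $\R^d$, $\cp_n(\{x:|x|\ge r\})\le(1+n^2r^4/(2d))^{-1}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $x,x'$ be independent with law $\rho$. Part (a) is Jensen's inequality. For (b), assume both sets are nonempty and let $s=\rho(U)$. Dropping the cross terms and using Cauchy--Schwarz,
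\[
\En(\rho)\ge\frac{s^2}{\cp(U)}+\frac{(1-s)^2}{\cp(U')}\ge\frac1{\cp(U)+\cp(U')}.
\]
For (c), $\E e^{n\ip x{x'}}\ge e^{n|\E x|^2}\ge e^{nr^2}$, with equality for the point mass at $ra$. For (d), expand the exponential. Every moment $\E\ip x{x'}^k=|\E x^{\otimes k}|^2$ is nonnegative, and the second is at least $(\E|x|^2)^2/d$.
\end{proof}

A \emph{test} is a measurable function with values in $[0,1]$, read as the probability of accepting. We use two classical facts. If $A$ is convex, then $x\mapsto\gamma_x(A)$ is log-concave \citep{prekopa}. If $X,G$ are independent standard Gaussian vectors and $Y=X/2+\sqrt3G/2$, then
\begin{equation}
\E[f(X)g(Y)]\ge\gamma_0(\sqrt f)^2\,\gamma_0(\sqrt g)^2\qquad\text{for all measurable }f,g\ge0.
\label{eq:borell}
\end{equation}
This is reverse hypercontractivity \citep{borell}, with both exponents and the correlation equal to $1/2$.

\begin{lemma}
\label{lem:static}
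Let $U$ be nonempty.
\begin{itemize}
\item[(a)] There is a test $\phi$ with $\gamma_0(\phi)\ge1-\cp(U)^{1/3}$ and $\gamma_{2x}(\phi)\le\cp(U)^{1/3}$ for all $x\in U$.
\item[(b)] Every test $\phi$ has $\sup_{x\in U}\gamma_{x/2}(\phi)\ge\gamma_0(\phi)^2\cp(U)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\rho$ be a finitely supported probability measure on $U$, and write $f=f_\rho$.

(a) Put $\alpha=\cp(U)^{1/3}>0$. The set $A=\{f\le1/\alpha\}$ is convex, and $\gamma_0(A)\ge1-\alpha$ by Markov's inequality. Let $g(x)=\gamma_{2x}(A)$. Log-concavity gives $\gamma_{x+x'}(A)\ge\sqrt{g(x)g(x')}\ge g(x)g(x')$. Hence
\[
\frac1\alpha\ge\gamma_0(f^2\one_A)=\sum_{x,x'}\rho(x)\rho(x')e^{\ip x{x'}}\gamma_{x+x'}(A)\ge\En(g\rho)\ge\frac{\big(\sum_x\rho(x)g(x)\big)^2}{\alpha^3}.
\]
So $\sum_x\rho(x)\gamma_{2x}(A)\le\alpha$. The tests with $\gamma_0(\phi)\ge1-\alpha$ form a convex weak$^*$-compact subset of $L^\infty(\gamma_0)$, on which each map $\phi\mapsto\gamma_{2x}(\phi)$ is affine and continuous. The minimax theorem gives one test that works for all $x$ in a given finite subset of $U$. Compactness then gives one test for all of $U$.

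(b) If $X\sim\gamma_x$, then $X/2+\sqrt3G/2\sim\gamma_{x/2}$. So \eqref{eq:borell} and $\sqrt\phi\ge\phi$ give
\[
\sum_x\rho(x)\gamma_{x/2}(\phi)\ge\gamma_0(\sqrt f)^2\gamma_0(\phi)^2 .
\]
By H\"older's inequality, $1=\gamma_0(f)\le\gamma_0(\sqrt f)^{2/3}\gamma_0(f^2)^{1/3}$, so $\gamma_0(\sqrt f)^2\ge1/\En(\rho)$. Take the supremum over $\rho$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Fix $v$. Write $\Theta=\Theta(v)$, $c=\cpr(v)$, and $\PP_\theta$, $\E_\theta$ for probability and expectation under $v+\theta$. We begin with three lemmas.

\begin{lemma}
\label{lem:prior}
There is a finitely supported probability measure $\rho$ on $\Theta$ such that $\rho(\{\theta:p\text{ covers }\theta\})\le4n_p/c$ for every probe $p$.
\end{lemma}

\begin{proof}
Choose $R$ with $\cp(\{|x|>R\})\le1/10$, and then $\eta>0$ with $e^{2R\eta c}\le2$. Partition $\R^d$ into the outer cell $\{|x|>R\}$ and finitely many inner cells of diameter at most $\eta$. From each product of $K$ cells that meets $\Theta$, pick one point of $\Theta$. Call the resulting finite set $\Theta'$.

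Suppose that $\Theta'$ has a fractional cover of cost less than $c/4$. Its probes with $n_p>c$ have total weight less than $1/4$. Delete them and double the other weights. This gives a fractional cover of $\Theta'$ of cost less than $c/2$.

For a remaining probe $(i,n,U)$, let $U^+$ be the union of the cells that meet $U$. Every point of an inner cell of $U^+$ is within $\eta$ of a point of $U$ of norm at most $R$. Moving two points in this way changes their inner product by at most $2R\eta$. By Lemma~\ref{lem:cap}(a,b),
\[
\cp_n(U^+)\le\tfrac1{10}+e^{2R\eta n}\cp_n(U)\le\tfrac3{10},\qquad\cp_{2n}(U^+)\le\tfrac9{100}.
\]
So $(i,2n,U^+)$ is a probe. With the same weights, these probes form a fractional cover of all of $\Theta$ of cost less than $c$, a contradiction.

Thus every fractional cover of $\Theta'$ costs at least $c/4$. For each subset of $\Theta'$ only the cheapest probe covering exactly that subset matters, so this is a finite linear program. Its dual gives weights $z_\theta\ge0$ of total at least $c/4$, with $\sum_{\theta\text{ covered by }p}z_\theta\le n_p$ for all $p$. Normalise them.
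\end{proof}

\begin{lemma}
\label{lem:peel}
Let $\nu$ be a finitely supported probability measure on $\R^d$. There is a set $U$ with $\cp(U)\le1/10$ such that the restriction of $\nu$ to the complement of $U$ has energy at most $10$.
\end{lemma}

\begin{proof}
Let $\sigma$ maximise $20\sum_x\sigma(x)-\En(\sigma)$ subject to $0\le\sigma\le\nu$, and put $u(x)=\sum_{x'}\sigma(x')e^{\ip x{x'}}$. The partial derivative in $\sigma(x)$ is $20-2u(x)$. So $u\le10$ where $\sigma>0$, and $u\ge10$ on $U=\{x:\sigma(x)<\nu(x)\}$. The first fact gives $\En(\sigma)\le10$. Since $\nu=\sigma$ outside $U$, the energy bound follows. If $\sigma'$ is a probability measure on $U$, then
\[
10\le\sum_x\sigma'(x)u(x)=\gamma_0(f_{\sigma'}f_\sigma)\le\sqrt{\En(\sigma')\En(\sigma)} .
\]
Hence $\En(\sigma')\ge10$.
\end{proof}

\begin{lemma}
\label{lem:blocks}
Let $B\ge1$ be an integer, $b=\lceil B/K\rceil$ and $J=\min\{B,2K\}$. A procedure that makes at most $B$ pulls can be simulated by drawing at most $J$ blocks, each consisting of $b$ samples of one adaptively chosen arm. Moreover $Jb\le4B$.
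\end{lemma}

\begin{proof}
Draw a new block from an arm whenever a sample of it is needed and none is left over. If arm $i$ is pulled $N_i$ times, this takes $\sum_i\lceil N_i/b\rceil\le\min\{B,B/b+K\}\le J$ blocks. If $B\le K$ then $Jb=B$. Otherwise $b\le2B/K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take a $\delta$-PAC policy with $V=\E_v[\tau]<\infty$. Let $B=\lfloor2V\rfloor$ and $E=\{\tau\le B,\ \widehat I=I^*(v)\}$. By Markov's inequality and \eqref{eq:sound},
\begin{equation}
\PP_0(E)\ge0.4,\qquad\PP_\theta(E)\le\delta\le0.1\quad\text{for all }\theta\in\Theta.
\label{eq:E}
\end{equation}
In particular $B\ge1$. Simulate the first $B$ pulls by Lemma~\ref{lem:blocks}, adding unused blocks so that exactly $J$ are drawn. Let $\mathcal F_t$ be generated by the seed and the first $t$ blocks. Then $E\in\mathcal F_J$, and the arm $A_t$ of block $t$ is $\mathcal F_{t-1}$-measurable. Let $S_t$ be the sum of the samples in block $t$, minus $b\mu_{A_t}$. For every $\theta\in(\R^d)^K$, the density of $\PP_\theta$ with respect to $\PP_0$ on $\mathcal F_t$ is
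\[
L_t(\theta)=\exp\sum_{s\le t}\Big(\ip{\theta_{A_s}}{S_s}-\frac b2|\theta_{A_s}|^2\Big).
\]
Let $\rho$ be given by Lemma~\ref{lem:prior}. Let $q$ be the least even integer with $q\ge30$ and $2^q\ge2K$. Put
\[
\kappa=\frac{4b}c,\qquad\varepsilon=\frac1{14q^2},\qquad Y_i(\theta,\theta')=b\ip{\theta_i}{\theta_i'}.
\]

\textbf{Step 1: One bound for all overlaps.} For $i\in[K]$ and $k\in\{0,\dots,2q\}$, apply Lemma~\ref{lem:peel} to the law of $\sqrt{2^kb}\,\theta_i$ under $\rho$. After rescaling, we obtain a probe $(i,2^kb,U_{i,k})$ with
\[
\rho(\theta_i\in U_{i,k})\le2^k\kappa,\qquad\E_{\rho\otimes\rho}\big[e^{2^kY_i}\one\{\theta_i,\theta_i'\notin U_{i,k}\}\big]\le10 .
\]
Define
\begin{align*}
D_i(\theta)&=\max\Big\{2^{-2q-1},\ \max_k2^{-k}\one\{\theta_i\in U_{i,k}\}\Big\},\\
Z(\theta,\theta')&=\max\Big\{0,\ \max_{i,k}2^kY_i(\theta,\theta')\one\{\theta_i,\theta_i'\notin U_{i,k}\}\Big\}.
\end{align*}
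Bounding maxima by sums,
\begin{equation}
\E_\rho D_i\le(2q+1)\kappa+2^{-2q-1},\qquad\E_{\rho\otimes\rho}e^Z\le1+10K(2q+1)\le4^q.
\label{eq:DZ}
\end{equation}
Suppose that $\max\{D_i(\theta),D_i(\theta')\}=2^{-k}$ with $k\ge1$. Then $k-1\le2q$, and neither $\theta_i$ nor $\theta_i'$ lies in $U_{i,k-1}$. So
\[
Y_i(\theta,\theta')\le2^{1-k}Z(\theta,\theta')\le2\big(D_i(\theta)+D_i(\theta')\big)Z(\theta,\theta').
\]
Let $\Lambda_t(\theta)=\sum_{s\le t}D_{A_s}(\theta)$. As $\varepsilon<1$, we conclude that on every sample path
\begin{equation}
\Lambda_t(\theta)\le\varepsilon\ \text{ and }\ \Lambda_t(\theta')\le\varepsilon\quad\Longrightarrow\quad\sum_{s\le t}Y_{A_s}(\theta,\theta')\le4\varepsilon Z(\theta,\theta').
\label{eq:overlap}
\end{equation}

\textbf{Step 2: Moments of restricted likelihood ratios.} For a probability measure $\sigma$ on the support of $\rho$, put
\[
F_t^\sigma=\sum_\theta\sigma(\theta)L_t(\theta)\one\{\Lambda_t(\theta)\le\varepsilon\}.
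\]
We claim that for every even $r$ with $2\le r\le q$ and every $t\le J$,
\begin{equation}
\E_0\big[(F_t^\sigma)^r\big]\le\big(\E_{\sigma\otimes\sigma}e^Z\big)^{2\varepsilon r(r-1)}.
\label{eq:moment}
\end{equation}
For any $\theta^1,\dots,\theta^r$,
\[
\prod_{j=1}^rL_t(\theta^j)=L_t(\theta^1+\dots+\theta^r)\exp\Big(\sum_{j<j'}\sum_{s\le t}Y_{A_s}(\theta^j,\theta^{j'})\Big).
\]
The first factor on the right has mean one under $\PP_0$. By \eqref{eq:overlap}, the left side of \eqref{eq:moment} is therefore at most
\[
\E_{\sigma^{\otimes r}}\exp\Big(4\varepsilon\sum_{j<j'}Z(\theta^j,\theta^{j'})\Big).
\]
We now use the averaging device of \citet{hoeffding}. The sum over all pairs is $r-1$ times the average, over perfect matchings of $[r]$, of the sum over matched pairs. The pairs in one matching are independent. By Jensen's inequality the last display is at most $(\E_{\sigma\otimes\sigma}e^{4\varepsilon(r-1)Z})^{r/2}$. Since $4\varepsilon(r-1)\le1$, a second use of Jensen's inequality gives \eqref{eq:moment}.

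\textbf{Step 3: The exposure stays small.} Let $\sigma_i=D_i\rho/\E_\rho D_i$. Since $2^{-2q-1}\le D_i\le1$, we have $\sigma_i\le2^{2q+1}\rho$. By \eqref{eq:DZ}, $\E_{\sigma_i\otimes\sigma_i}e^Z\le2^{6q+2}\le2^{7q}$. So \eqref{eq:moment} gives $\E_0[(F_t^{\sigma_i})^q]\le2^{14\varepsilon q^3}=2^q$, and
\begin{equation}
\E_0\max_{i\in[K]}F_t^{\sigma_i}\le(K2^q)^{1/q}\le4.
\label{eq:max}
\end{equation}
Let $\beta=\sum_\theta\rho(\theta)\PP_\theta(\Lambda_J(\theta)>\varepsilon)$, so that $\E_0F_J^\rho=1-\beta$. If $\Lambda_J(\theta)>\varepsilon$, then $\sum_{t\le J}D_{A_t}(\theta)\one\{\Lambda_{t-1}(\theta)\le\varepsilon\}>\varepsilon$. The $t$-th term of this sum is $\mathcal F_{t-1}$-measurable. Changing measure term by term,
\[
\varepsilon\beta\le\sum_{t=1}^J\E_0\sum_\theta\rho(\theta)D_{A_t}(\theta)L_{t-1}(\theta)\one\{\Lambda_{t-1}(\theta)\le\varepsilon\}\le\sum_{t=1}^J\E_0\max_i\big[(\E_\rho D_i)F_{t-1}^{\sigma_i}\big].
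\]
By \eqref{eq:DZ}, \eqref{eq:max}, $J\le2^q$ and $q\ge30$,
\begin{equation}
\beta\le56q^2\big((2q+1)J\kappa+2^{-q-1}\big)\le56q^2(2q+1)J\kappa+10^{-4}.
\label{eq:beta}
\end{equation}

\textbf{Step 4: Conclusion.} Write $F=F_J^\rho$. By \eqref{eq:moment} with $r=2$, we have $\E_0F^2\le4^{4\varepsilon q}=2^{4/(7q)}\le1.02$. Hence $\E_0(F-1)^2\le0.02+2\beta$. On the other hand, \eqref{eq:E} gives
\[
0.1\ge\sum_\theta\rho(\theta)\PP_\theta(E)\ge\E_0[F\one_E]\ge0.4-\E_0|F-1|.
\]
So $0.09\le0.02+2\beta$, and \eqref{eq:beta} gives $56q^2(2q+1)J\kappa\ge0.03$. Finally $J\kappa=4Jb/c\le32V/c$. Therefore $V\ge c/(2\cdot10^5q^3)$, and $q\le C\log(2K)$.
\end{proof}

\section{Proofs of Propositions~\ref{prop:fix} and~\ref{prop:mo}}
\label{app:props}

We keep the notation $\PP_\theta$. Suppose that an event is determined by the first $N_i$ samples of each arm $i$, together with independent randomness whose law does not depend on $\theta$. By sufficiency of the sample means, its probability under $\PP_\theta$ equals $\gamma_{(\sqrt{N_i}\theta_i)_i}(\phi)$ for some test $\phi$. We also use that $\delta/0.16\le\delta^{1/5}$ for $\delta\le1/10$.

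\begin{proof}[Proof of Proposition~\ref{prop:fix}]
Take $V$, $B$ and $E$ as in \eqref{eq:E}. Run $r=\lceil5+21K/\log(1/\delta)\rceil$ independent copies of the policy, each for at most $B$ pulls. The event $E'$ that $E$ occurs in all copies has $\PP_0(E')\ge0.4^r$, and $\PP_\theta(E')\le\delta^r$ for $\theta\in\Theta(v)$.

Apply Lemma~\ref{lem:blocks} with $rB$ in place of $B$. The vector that counts the blocks drawn from each arm takes at most $\binom{3K}K\le8^K$ values. So $E'$ has a subevent of $\PP_0$-probability at least $0.4^r8^{-K}$ that is determined by the seeds and a fixed allocation $N$ with $\sum_iN_i\le4rB$. Lemma~\ref{lem:static}(b) gives $\delta^r\ge0.16^r64^{-K}\cp_{4N}(\Theta(v))$. Hence
\[
\cp_{4N}(\Theta(v))\le\delta^{r/5}64^K\le\delta .
\]
Thus $\cfix(v,\delta)\le16rB\le32(6+21K/\log(1/\delta))V$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mo}]
Fix $i$, and assume $\E_vN_{i,\tau}<\infty$. Let $s_m=-1$ if $i$ is the best arm of objective $m$, and $s_m=1$ otherwise. Put
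\[
U^+=\{x:s_m\ip{a_{i,m}}x\ge\Delta_{i,m}\text{ for some }m\},
\]
so that $U_i=U^+\cup(-U^+)$. If arm $i$ alone is shifted by $x\in U^+$, then the best arm of some objective ceases to be strictly best. An arbitrarily small further perturbation makes it strictly suboptimal and removes all ties. So this shift lies in $\Theta(v)$.

Let $n=\lfloor2\E_vN_{i,\tau}\rfloor$. The event $\{\tau<\infty,\ \widehat I=I^*(v),\ N_{i,\tau}\le n\}$ has probability at least $0.4$ under $v$, and at most $\delta$ under each of these shifts. It is determined by the first $n$ samples of arm $i$, the seed and the samples of the other arms. The shifts affect only the first of these. So $n\ge1$, and Lemma~\ref{lem:static}(b) gives $\cp_{4n}(U^+)\le\delta/0.16\le\delta^{1/5}$. By Lemma~\ref{lem:cap}(a,b), $\cp_{28n}(U_i)\le2\delta^{7/5}\le\delta$. Hence $n_i(v,\delta)\le28n\le56\,\E_vN_{i,\tau}$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:lowdim}}
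\label{app:upper}

\begin{lemma}
\label{lem:check}
Under $v$, a check $(N,U)$ of level $\alpha$ passes almost surely, after at most $25\sum_iN_i$ pulls in expectation. Under $v+\theta$ with $\theta\in U$, it passes with probability at most $\alpha/2$.
\end{lemma}

\begin{proof}
In stage $j$, centre the samples of arm $i$ at $\mu_i$, add them and divide by $\sqrt{24jN_i}$. If $N_i=0$, use an independent standard Gaussian vector instead. Under $v+\theta$ the resulting vector has law $\gamma_{2x}$ with $x=(\sqrt{6jN_i}\,\theta_i)_i$. Since $\cp_{6jN}(U)\le\alpha^{6j}$, Lemma~\ref{lem:static}(a) gives the required test. Under $v$ the expected number of pulls is at most $24\sum_iN_i\sum_{j\ge1}j\,100^{1-j}\le25\sum_iN_i$. Under $v+\theta$ the check passes with probability at most $\sum_{j\ge1}\alpha^{2j}\le\alpha/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The lower bounds are those of Section~\ref{sec:lower}.

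By Gaussian concentration, the $n$-th ball misses the true instance with probability at most $\delta/(4n^2)$. So the round-robin rule errs with probability at most $\delta/2$. Almost surely all but finitely many balls contain the true instance, and their radii tend to zero. As each instance is at positive distance from its alternatives, the policy stops almost surely.

The checks cause an error only if they all pass under some $v+\theta\in\Alt(v)$. We show that this has probability at most $\delta/2$. For list (a), the number of probes that cover $\theta$ is Poisson with mean at least $2\log(1/\delta)$. They use independent samples, and each passes with probability at most $1/20$. All of them pass with probability at most $\delta^{1.9}\le\delta/2$. For list (b), the claim is Lemma~\ref{lem:check}.

For list (c), suppose that $|\ip{a_{i,m}}{\theta_i}|<\Delta_{i,m}/2$ for all $i$ and $m$. The gap of the best arm of an objective is at most that of any other arm, so no best arm changes. Hence every alternative has $2\theta_i\in U_i$ for some $i$. Lemma~\ref{lem:check} applies to the check of that arm, since $\cp_{4n}(U_i/2)=\cp_n(U_i)$.

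Finally, $\tau$ is at most twice the number of pulls that the checks need. By Lemma~\ref{lem:check}, $\E_v[\tau]$ is at most $100\log(1/\delta)\sum_py_pn_p$, $50\,\cfix(v,\delta)$ and $200\sum_in_i(v,\delta)$ in the three cases. In the first case, take the infimum over $y$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lowdim}]
Average a nearly optimal distribution in \eqref{eq:cstar} with the uniform one. This gives $\omega$ with $\omega_i\ge1/(2K)$ and $\sum_i\omega_i|\theta_i|^2\ge1/(2c^*(v))$ on $\Theta(v)$. Put $s=5\sqrt d$, $H=8s\,c^*(v)$ and $W_k=\{x:|x|^2\ge s2^{-k}\}$. By Lemma~\ref{lem:cap}(d), $(i,2^k,W_k)$ is a probe for every integer $k\ge0$.

Let $k_i=\max\{0,\lfloor\log_2(H\omega_i)\rfloor\}$ and $\bar k=\max\{0,\lceil\log_2H\rceil\}$. Give the probe $(i,2^k,W_k)$ weight $y_{i,k}=1$ if $k=k_i$, and $y_{i,k}=H\omega_i2^{-k}$ if $k_i<k\le\bar k$. Since $\bar k-k_i\le\log_2(2K)+2$, the cost is at most $K+H(\log_2(2K)+3)$.

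We check that this is a fractional cover. Let $\theta\in\Theta(v)$, and let $y(\theta)$ be the total weight of the probes that cover it. If $\theta_i\in W_{k_i}$ for some $i$, then $y(\theta)\ge1$. Otherwise, consider any $i$. If $\theta_i\notin W_{\bar k}$, then $|\theta_i|^2<s/H$. If $\theta_i\in W_{\bar k}$, let $k>k_i$ be least with $\theta_i\in W_k$. Then $\omega_i|\theta_i|^2<\omega_is2^{1-k}=2sy_{i,k}/H$. Summing over $i$ gives $1/(2c^*(v))\le(s/H)(1+2y(\theta))$, so $y(\theta)\ge3/2$. Now apply \eqref{eq:main1}.
\end{proof}

\section{Proof of Theorem~\ref{thm:single}}
\label{app:single}

Let $\bar w_i=\E\max_m|\ip{a_{i,m}}G|/\Delta_{i,m}$.

\begin{lemma}
\label{lem:width}
$\bar w_i^2\le C\,n_i(v,\delta)\sqrt{\log(2M)}$.
\end{lemma}

\begin{proof}
Write $n=n_i(v,\delta)$ and $\mathcal A=\{\pm a_{i,m}/\Delta_{i,m}:m\in[M]\}$. Then $U_i$ is the set of $x$ with $\ip ax\ge1$ for some $a\in\mathcal A$, and $\cp_n(U_i)\le1/10$. By Lemma~\ref{lem:cap}(c), $|a|^2\le n$ for all $a\in\mathcal A$.

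\textbf{Step 1: Local packings.} Let $0<\epsilon\le2\sqrt n$ and $s=4n/\epsilon^2\ge1$. Take an $\epsilon$-separated subset of $\mathcal A$ within distance $2\epsilon$ of some $a_0\in\mathcal A$. Let $\mathcal S$ be its image under $a\mapsto(a-a_0)/\epsilon$. We show that $\log\#\mathcal S\le Cs^2$.

The set $\mathcal S$ is $1$-separated and lies in the ball of radius $2$. Let $W$ be the set of $x$ with $\ip yx\ge1$ for some $y\in\mathcal S$. As $\mathcal A$ is symmetric, $W\subseteq(\epsilon/2)U_i$. So $\cp_s(W)\le1/10$.

We shrink a nonempty set $\mathcal S'$, initially $\mathcal S$, and enlarge a subspace $H$, initially $\{0\}$. Let $r_y$ be the projection of $y$ onto $H^\perp$. If at least half of the points of $\mathcal S'$ have $|r_y|\le1/4$, stop. Otherwise discard those points, and put $x_y=r_y/|r_y|^2$ for the others. Then $\ip y{x_y}=1$, so $x_y\in W$. By the capacity bound there is a remaining $y_0$ such that the average of $\exp(s\ip{x_y}{x_{y_0}})$ over the remaining $y$ is at least $10$.

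Since $e+\sum_{z\ge1}e^{z+1}e^{-2z}<10$, there is an integer $z\ge1$ such that at least a fraction $e^{-2z}$ of these $y$ satisfy $s\ip{x_y}{x_{y_0}}\ge z$. Keep only those points, add $r_{y_0}$ to $H$, and repeat. In this step $\#\mathcal S'$ shrinks by a factor of at most $2e^{2z}\le e^{3z}$. For every kept point, $|r_y|^2$ decreases by
\[
\frac{\ip{r_y}{r_{y_0}}^2}{|r_{y_0}|^2}=\ip{x_y}{x_{y_0}}^2|r_y|^4|r_{y_0}|^2\ge\frac z{4^6s^2}.
\]
Initially $|r_y|^2\le4$, so the integers $z$ sum to at most $k=4^7s^2$. The process therefore stops, with $\dim H\le k$ and at least $\frac12e^{-3k}\#\mathcal S$ points within distance $1/4$ of $H$. Their projections onto $H$ are $\frac12$-separated and have norm at most $2$. Comparing volumes, there are at most $9^k$ of them. This proves the claim.

\textbf{Step 2: Chaining.} Let $\mathsf N(\epsilon)$ be the least number of closed $\epsilon$-balls with centres in $\mathcal A$ that cover $\mathcal A$. Then $\mathsf N(\epsilon)=1$ for $\epsilon\ge2\sqrt n$. For smaller $\epsilon$, Step 1 gives $\log\mathsf N(\epsilon)\le\log\mathsf N(2\epsilon)+Cn^2/\epsilon^4$. Summing the geometric series, $\log\mathsf N(\epsilon)\le Cn^2/\epsilon^4$. Also $\mathsf N(\epsilon)\le2M$. The entropy bound of \citet{dudley} gives
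\[
\bar w_i\le C\int_0^\infty\sqrt{\log\mathsf N(\epsilon)}\,d\epsilon\le C\int_0^\infty\min\Big\{\sqrt{\log(2M)},\frac n{\epsilon^2}\Big\}\,d\epsilon\le C\sqrt n\,(\log(2M))^{1/4}.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:elim}
On any instance, with probability at least $1-\delta$ the routine of Section~\ref{sec:single} stops and is correct. If all gaps are at most $1$, then on the same event it makes at most $C\,\Psi(\delta)$ pulls, where
\[
\Psi(\delta)=\sum_{i=1}^K\Big(\bar w_i^2+\frac{\log(K/\delta)+\log\log(4/\Delta_i)}{\Delta_i^2}\Big).
\]
\end{lemma}

\begin{proof}
We trap the random sets $O_{i,r}$ between deterministic ones, as in the localisation argument of \citet{kolt}. Let $Q_{i,r}=\{m:\Delta_{i,m}\le2^{-r}\}$ for $r\ge0$, and $Q_{i,-1}=Q_{i,-2}=[M]$.

For nonempty $Q\subseteq[M]$, the function $\psi(x)=\max_{m\in Q}|\ip{a_{i,m}}x|$ is a $1$-Lipschitz seminorm. Gaussian concentration gives $\E e^{\lambda(\psi(G)-w_i(Q))}\le e^{\lambda^2/2}$. The averages $\xi_n$ of the first $n$ noise vectors of arm $i$ form a reverse martingale. Doob's inequality therefore gives, for every integer $n_0\ge1$ and every $x>0$,
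\[
\PP\Big(\sup_{n\ge n_0}\psi(\xi_n)>\frac{w_i(Q)+x}{\sqrt{n_0}}\Big)\le e^{-x^2/2}.
\]
Since $K\sum_{r\ge0}e^{-x_r^2/2}\le\delta$, the following holds with probability at least $1-\delta$ for all $i$ and all $r\ge0$:
\begin{equation}
|\ip{a_{i,m}}{\xi_n}|\le2^{-r}/8\quad\text{whenever }m\in Q_{i,r-1}\text{ and }n\ge64\cdot4^r(w_i(Q_{i,r-1})+x_r)^2.
\label{eq:good}
\end{equation}
On this event we show by induction that no best arm is removed and that
\begin{equation}
Q_{i,r}\subseteq O_{i,r}\subseteq Q_{i,r-1}\qquad\text{for all }i.
\label{eq:sandwich}
\end{equation}
This is clear for $r=-1$ and $r=0$. Suppose it holds up to $r\ge0$. Then $O_{i,r}\subseteq Q_{i,r-1}\subseteq O_{i,r-1}$. So by \eqref{eq:good}, every empirical mean compared with another in round $r$ is accurate to within $2^{-r}/8$. Best arms therefore survive, suboptimal arms with gap above $2^{-r}$ are removed, and those with gap at most $2^{-r-1}$ survive. This gives \eqref{eq:sandwich} at $r+1$ for the objectives in which $i$ is suboptimal. It also gives it for the objectives in which $i$ is best, because the gap of the best arm is the least gap of the other arms.

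By \eqref{eq:sandwich} the routine stops. Now suppose that all gaps are at most $1$, and that arm $i$ is pulled in round $r$. Then $Q_{i,r-1}\ne\emptyset$, so $2^r\le2/\Delta_i$. Every $m\in O_{i,r-1}\subseteq Q_{i,r-2}$ has $\Delta_{i,m}\le2^{2-r}$, so $2^rw_i(O_{i,r-1})\le4\bar w_i$. Samples are reused across rounds. The total number of pulls of arm $i$ is thus at most $1+64(4\bar w_i+2x_r/\Delta_i)^2$ for some $r$ with $r+1\le\log_2(4/\Delta_i)$. Sum over $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Call a copy \emph{good} if its event in Lemma~\ref{lem:elim} holds. All copies are good with probability at least $1-\delta$, and almost surely some copy is good. So the policy is $\delta$-PAC. Copy $j$ is the first good one with probability at most $20^{1-j}$, and in that case $\tau\le C2^j\Psi(2^{-j}\delta)\le Cj2^j\Psi(\delta)$. Hence $\E_v[\tau]\le C\Psi(\delta)$.

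By Lemma~\ref{lem:cap}(c), $n_i(v,\delta)\ge\log(1/\delta)/\Delta_i^2$. With Lemma~\ref{lem:width}, this gives
\[
\Psi(\delta)\le C\Big(\sqrt{\log(2M)}+\log K+\log\log\frac4{\Delta_{\min}}\Big)\sum_in_i(v,\delta).
\]
Proposition~\ref{prop:mo} completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:price}}
\label{app:price}

(a) Let $d_0=\lceil16\log M\rceil$. Two independent uniform points of $\{\pm d_0^{-1/2}\}^{d_0}$ have inner product above $1/2$ with probability at most $e^{-d_0/8}\le M^{-2}$. So there are unit vectors $u_1,\dots,u_M\in\R^{d_0}$ with pairwise inner products at most $1/2$. In dimension $d=d_0+1$, put $a_{1,m}=a_{2,m}=\frac45(u_m,-\frac34)$.

Let $v^j$ be the instance with $\mu_1=\frac12(u_j,1)$ and $\mu_2=0$. Then $\mu_{1,m}=\frac25(\ip{u_m}{u_j}-\frac34)$. This equals $0.1$ if $m=j$, and lies in $[-0.7,-0.1]$ otherwise. So the $M$ instances have distinct answers and gaps in $[0.1,0.7]$. Since $U_i\subseteq\{|x|\ge0.1\}$, Lemma~\ref{lem:cap}(d) and \eqref{eq:main3} give $T(v^j,\delta)\le C\sqrt{\log M}$.

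Fix a $\delta$-PAC policy. For some $j\ne1$, the event $\{\widehat I=I^*(v^j)\}$ has probability at most $1/(10(M-1))$ under $v^1$. It has probability at least $0.9$ under $v^j$. One pull has Kullback--Leibler divergence at most $1/2$ between these instances. The expected total divergence is at least the binary divergence between the two probabilities \citep[Lemma~1]{kcg}. Hence
\[
\tfrac12\E_{v^j}[\tau]\ge0.9\log(10(M-1))-\log2\ge(\log M)/C .
\]

(b) This is a Gaussian version of the cost of reading $K$ noisy bits \citep{feige}. We may assume $K\ge9$, since $\E_v[\tau]\ge T(v,\delta)$ always. Take $d=2$, with $a_{i,m}=e_1$ if $i=m<K$ and $a_{i,m}=e_2$ otherwise. For $s\in\{\pm1\}^{K-1}$, let $v^s$ have $\mu_i=\frac12(s_i,-1)$ for $i<K$ and $\mu_K=0$. All gaps lie in $[1/2,1]$, so $T(v^s,\delta)\le CK$ by Lemma~\ref{lem:cap}(d) and \eqref{eq:main3}. Arm $i<K$ is best for objective $i$ exactly when $s_i=1$. So the answer determines $s$.

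Draw $s$ uniformly, and assume $\E[\tau]<\infty$. Let $\ell_i$ be the sum of the first coordinates of the samples of arm $i$ up to time $\tau$. This is the log-likelihood ratio for $s_i$. Given the history, the signs are independent, and the less likely value of $s_i$ has probability $\zeta_i=1/(1+e^{|\ell_i|})$. By Wald's identity,
\[
\tfrac12\E[N_{i,\tau}]=\E[s_i\ell_i]=\E\Big[(1-2\zeta_i)\log\frac{1-\zeta_i}{\zeta_i}\Big],
\]
and the last integrand is nonnegative. Correctness requires $\E\prod_{i<K}(1-\zeta_i)\ge0.9$. So with probability at least $0.8$ this product is at least $1/2$, and then $\sum_i\zeta_i\le1$. On that event at least half of the $K-1$ indices have $\zeta_i\le2/(K-1)\le1/4$. Each of them contributes at least $\frac12\log\frac{K-3}2$. Thus $\E[\tau]\ge(K\log K)/C$, and the same bound holds under some $v^s$. \qed

\end{document}
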